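# SHARP DRIFT THRESHOLDS FOR LARGE MARGIN UNIFIED MACHINES WITHOUT HÖLDER CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract** Learning rates for large margin unified machines (LUMs) have been derived for marginal distributions that converge like $\omega^t$ in the dual of a Hölder space. The derivation uses Hölder continuity of the regression function. We show that no algorithm is consistent if this property is simply dropped, and we find sharp conditions that replace it. Let the regularization error be $O(\lambda^r)$ with $0<r<1$, let the sample be algebraically $\beta$-mixing, and let the density of the $t$-th marginal with respect to the limit be $O(\omega^{-\theta t})$. Put $\theta_0=2r/(1-r)$. For $\theta<\theta_0$, the regularized LUM scheme converges at a polynomial rate for every kernel of matching Hölder order. For a Brownian kernel, no algorithm is consistent once $\theta\ge\theta_0$. For the Gaussian kernel on an interval, with Lipschitz test functions and bounded target functions, a consistent algorithm exists if and only if $\theta<4\theta_0$. If unbounded targets are admitted, the threshold for this kernel falls back to $\theta_0$ exactly when the tail exponent $q$ of the loss is at least $\theta_0$.

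**Keywords** Large margin unified machines, non-identical sampling, $\beta$-mixing sequence, lower bounds, reproducing kernel Hilbert spaces.

**MSC(2010)** 68Q32, 62H30, 41A05.

## 1. Introduction

Observations collected over time are seldom independent, and the distribution of their inputs often changes during the collection. It is important to know how much of each effect a learning algorithm can tolerate.

Dependence is commonly treated by the blocking method of Yu [16]; see [4, 14] for later work. For changing distributions, Hanneke and Yang [7] control the drift of the joint law of input and label. Smale and Zhou [12] instead keep the conditional distribution fixed and let the marginals converge in the dual of a Hölder space. Hu and Zhou [8] used this model for online learning, and Guo and Shi [6] used it for classification with mixing samples. Benabid, Su and Xiang [1] extended to it the i.i.d. analysis [5] of the LUMs introduced in [9].

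These analyses of weakly converging marginals pass from the inputs to the labels through Hölder continuity of the conditional distribution. In [1] this property is not among the hypotheses of Theorems 2.1–2.3, but the Hölder seminorm of the regression function enters the constants of Proposition 3.1.

Let $X\subset\mathbb R^d$ be compact, let $Y=\{-1,1\}$, and let $P$ be a probability measure on $Z=X\times Y$ with marginal $P_X$. Fix a Borel function $\eta(x)=P(y=1|x)$ on $X$. The regression function is $f_P=2\eta-1$ and the Bayes rule is $f_c=\operatorname{sgn}(f_P)$, where $\operatorname{sgn}(0)=1$. The misclassification error $\mathcal R$ of a classifier $\mathcal C$ satisfies
$$\mathcal R(\mathcal C)-\mathcal R(f_c)=\int_{\{\mathcal C\ne f_c\}}|f_P|\,dP_X .$$

**Definition 1.1.** For $0\le p<\infty$ and $0<q<\infty$, put $c_p=p/(1+p)$. The LUM loss is
$$V(t)=1-t\quad(t<c_p),\qquad V(t)=\frac1{1+p}\Big(\frac q{(1+p)t-p+q}\Big)^q\quad(t\ge c_p).$$

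The choice $p=q=1$ gives distance weighted discrimination. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a Mercer kernel $K$ on $X$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. Given observations $z_t=(x_t,y_t)$, the regularized LUM scheme is
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{t=1}^mV(y_tf(x_t))+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

The usual bound on the regularization error already says that the target is close to smooth functions. One may therefore hope to remove Hölder continuity of $f_P$ from the results of [1]. This paper determines how far that is possible.

The answer depends on how fast the sampling marginals may concentrate on sets of small $P_X$-measure. For a smooth kernel it also depends on the unboundedness of the target, a feature of the LUM loss which [1] handles by a projection operator. The constant $4$ in our results is the optimal ratio of the online bidding problem [3], and we adapt the standard argument for that problem. We know of no earlier threshold of this kind for the sampling model of [12].

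## 2. Notations and main results

For $0<s\le1$, let $C^s(X)$ have the norm
$$\|f\|_{C^s}=\sup_X|f|+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{|x-x'|^s}.$$
Thus $C^1(X)$ is the Lipschitz space. We write $\|\cdot\|_*$ for the dual norm. For $F:Z\to\mathbb R$, put $\|F\|_s=\max_y\|F(\cdot,y)\|_{C^s}$. Throughout, the kernel satisfies
$$K(x,x)-2K(x,x')+K(x',x')\le\kappa_s^2|x-x'|^{2s},\tag{2.1}$$
so that $\|f\|_{C^s}\le(\kappa+\kappa_s)\|f\|_K$. Two kernels on $X=[0,1]$ will serve as examples:

- the *Brownian kernel* $1+\min\{x,x'\}$, always with $s=1/2$;
- the *Gaussian kernel* $e^{-(x-x')^2/2}$, always with $s=1$.

Both satisfy the covering number assumption of [1].

**Definition 2.1.** A *sampling model* consists of $P$ and a random sequence $\{z_t\}$ such that the law $P^{(t)}$ of $z_t$ has marginal $P_X^{(t)}$ and conditional distribution $P(y|x)$. Its mixing coefficients are
$$\beta(k)=\sup_{j\ge1}\mathbb E\sup_{A\in\sigma(z_t:\,t\ge j+k)}|\operatorname{Prob}(A|z_1,\dots,z_j)-\operatorname{Prob}(A)|.$$
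The model is *independent* if the $z_t$ are independent.

Let $\mathcal E(f)=\int V(yf(x))\,dP$, and let $\mathcal E^*$ be its infimum over measurable functions. The target function is the pointwise minimizer of this risk. It is infinite where $|f_P|=1$, and it is essentially bounded if and only if $\|f_P\|_{L^\infty(P_X)}<1$. The regularization error is
$$\mathcal D(\lambda)=\min_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E^*+\lambda\|f\|_K^2\},$$
and $f_\lambda$ denotes the minimizer. Fix $0<\omega<1$. The following two assumptions come from [1].

**Assumption 2.1.** $\mathcal D(\lambda)\le C_0\lambda^r$ for $0<\lambda\le1$.

**Assumption 2.2.** $\|P_X^{(t)}-P_X\|_*\le C_0\omega^t$ for all $t$, and $\beta(k)\le C_0k^{-\vartheta}$ for all $k$ and some $\vartheta>0$.

A *learner* is a sequence of measurable, possibly randomized, maps from $Z^m$ to classifiers. It may depend on $K$, $V$, $\omega$ and on the exponents $r,\theta$. We write $\mathrm{Err}_m$ for its excess misclassification error. The first result shows that these assumptions do not suffice for learning.

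**Theorem 2.1.** *Let $K$ be the Gaussian kernel. For every learner there is an independent sampling model such that $P_X$ is Lebesgue measure, Assumptions 2.1 and 2.2 hold with $r=1$, $|f_P|\ge1/2$, $P_X\le2P_X^{(t)}$ for all $t$, and*
$$\limsup_{m\to\infty}\mathbb E\,\mathrm{Err}_m\ge1/4 .$$

Hence Theorems 2.1–2.3 of [1] need a further hypothesis, such as the one used in their proof. The inequality $P_X\le2P_X^{(t)}$ is the usual condition in covariate shift [10], and it does not help here. What helps is a bound in the opposite direction, even an exponentially large one.

**Assumption 2.3.** $P_X^{(t)}\le C_0\,\omega^{-\theta t}P_X$ for all $t$.

**Definition 2.2.** For $0<r<1$ and $\theta\ge0$, let $\mathcal M(r,\theta)$ be the class of sampling models that satisfy Assumptions 2.1–2.3 for some $C_0$ and $\vartheta$. Let $\mathcal M_b(r,\theta)$ be the subclass with bounded target function. A class is *learnable* if one learner satisfies $\mathbb E\,\mathrm{Err}_m\to0$ for each of its members.

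From now on $0<r<1$ and
$$\theta_0=\frac{2r}{1-r}.$$

**Theorem 2.2.** *Let $K$ satisfy (2.1) and let Assumption 2.1 hold. If $\|P_X^{(t)}-P_X\|_*\le h_t$ and $P_X^{(t)}\le B_tP_X$, then*
$$\Big|\int F\,d(P^{(t)}-P)\Big|\le C\,h_t^{\,r}B_t^{(1-r)/2}\,\|F\|_s,\tag{2.2}$$
*where $C$ does not depend on $t$ or $F$. For a model in $\mathcal M(r,\theta)$ with $\theta<\theta_0$, $m\ge2$ and $1/m\le\lambda\le1$, we have*
$$\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})-\mathcal E^*\le C\Big(\lambda^r+\frac{\log m}{\lambda^2m^{\min\{\vartheta,1\}}}\Big).\tag{2.3}$$
*In particular, $\mathcal M(r,\theta)$ is learnable by the scheme (1.1).*

For $\theta<\theta_0$, the factors $h_t^rB_t^{(1-r)/2}$ decay exponentially. Averaging (2.2) then gives the drift estimates of [1, Proposition 3.1] with new constants. That proposition is the only step of [1] that uses Hölder continuity of $f_P$. The next result shows that neither exponent in (2.2) can be improved, and that no learner avoids this error.

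**Theorem 2.3.** *Let $K$ be the Brownian kernel. Let $h_t>0$, $B_t\ge1$ and $m\in\mathbb N\cup\{\infty\}$, and suppose that*
$$u=\min\Big\{1,\ \inf_{t\le m}h_t^{\,r}B_t^{(1-r)/2}\Big\}>0 .$$
*There are two independent sampling models with bounded targets such that:*

*(i) $\mathcal D(\lambda)\le C\lambda^r$, $\|P_X^{(t)}-P_X\|_*\le h_t$ and $P_X^{(t)}\le CB_tP_X$;*

*(ii) their first $m$ observations have the same law;*

*(iii) the two excess errors of any classifier add up to at least $cu$.*

*Here $c,C>0$ depend only on $p,q,r$. Consequently, each of $\mathcal M(r,\theta)$ and $\mathcal M_b(r,\theta)$ is learnable if and only if $\theta<\theta_0$.*

For example, with $h_t=t^{-b}$ and bounded density ratios, no learner has a uniform rate better than $m^{-rb}$.

Our main result concerns a smooth kernel. The scheme (1.1) breaks down at the same point as before, but the learning problem remains solvable four times as far.

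**Theorem 2.4.** *Let $K$ be the Gaussian kernel.*

*(i) $\mathcal M_b(r,\theta)$ is learnable if and only if $\theta<4\theta_0$.*

*(ii) For every $\theta>\theta_0$ there are an independent model in $\mathcal M_b(r,\theta)$, a constant $c>0$ and a sequence of sample sizes $m\to\infty$ along which*
$$\operatorname{Prob}\Big\{\inf_{\lambda\ge\omega^m}\mathcal R(\operatorname{sgn}(f_{\mathbf z,\lambda}))-\mathcal R(f_c)\ge c\Big\}\to1 .$$

Part (ii) covers every polynomial choice of $\lambda$, including choices made from the data. Whether any gain survives for unbounded targets is decided by the tail of the loss.

**Theorem 2.5.** *Let $K$ be the Gaussian kernel.*

*(i) If $q\ge\theta_0$, then $\mathcal M(r,\theta)$ is learnable for $\theta<\theta_0$ and is not learnable for $\theta>\theta_0$.*

*(ii) If $q<\theta_0$, then $\mathcal M(r,\Theta\theta_0)$ is learnable for every $\Theta\ge1$ with*
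$$\Theta(\Theta-1)<\frac{\theta_0-q}{(q+2)\theta_0-q}.$$

Thus the threshold equals $\theta_0$ exactly when $r\le q/(q+2)$. For distance weighted discrimination this means $r\le1/3$.

All thresholds refer to the worst limit distribution $P_X$, and the examples behind Theorems 2.3–2.5 are discrete. For $q<\theta_0$ we do not determine the threshold of $\mathcal M(r,\theta)$; it lies in $(\theta_0,4\theta_0]$. The positive results beyond $\theta_0$ are proved in dimension one and assert consistency only.

## 3. Error analysis

Below, $c$ and $C$ denote positive constants that may change from line to line.

### 3.1. The link function

Put $w=-V'$. Then $w(t)=1$ for $t\le c_p$, and
$$w(t)=\Big(\frac q{(1+p)t-p+q}\Big)^{q+1}\qquad(t\ge c_p).$$
The function $w$ is Lipschitz with constant $L=(1+p)(q+1)/q$. Define
$$\psi(v)=\frac{w(-v)-w(v)}{w(-v)+w(v)} .$$
This function is odd, nondecreasing and Lipschitz. It vanishes on $[-c_p,c_p]$ and has range $(-1,1)$. The explicit formula also shows that $|v\psi'(v)|$ is bounded and that $\psi(c_p+u)\ge cu$ for $0\le u\le1$.

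Write
$$\phi_x(v)=\eta(x)V(v)+(1-\eta(x))V(-v),\qquad e_x(v)=\phi_x(v)-\inf\phi_x ,$$
so that $\mathcal E(f)-\mathcal E^*=\int e_x(f(x))\,dP_X$. The next lemma is an inequality of the type introduced by Zhang [17].

**Lemma 3.1.** *We have $e_x(v)=0$ if and only if $\psi(v)=f_P(x)$, and*
$$(\psi(v)-f_P(x))^2\le8L\,e_x(v).\tag{3.1}$$
*Moreover, $\mathcal R(\operatorname{sgn}(f))-\mathcal R(f_c)\le\int|\psi(f)-f_P|\,dP_X$.*

**Proof.** The function $\phi_x$ is convex, and
$$\phi_x'(v)=\tfrac12\big(w(v)+w(-v)\big)\big(\psi(v)-f_P(x)\big).$$
This gives the first claim. Since $\phi_x'$ is $L$-Lipschitz, a step of length $|\phi_x'(v)|/L$ from $v$ shows that $e_x(v)\ge\phi_x'(v)^2/(2L)$. Now (3.1) follows from $w(v)+w(-v)\ge1$. Finally, where $\operatorname{sgn}(f)\ne f_c$ we have $\psi(f)f_P\le0$, and hence $|f_P|\le|\psi(f)-f_P|$. □

**Lemma 3.2.** *(i) Under Assumption 2.1, for every $R\ge\sqrt{C_0}$ there is $g\in\mathcal H_K$ with $\|g\|_K\le R$ and $\mathcal E(g)-\mathcal E^*\le CR^{-\theta_0}$.*

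*(ii) Conversely, let $1=\epsilon_0\ge\epsilon_1\ge\cdots\to0$. Suppose that there are functions $g_k$, $k\ge0$, with*
$$\|g_k\|_K\le A\epsilon_k^{-1/\theta_0},\qquad \mathcal E(g_k)-\mathcal E^*\le A\epsilon_{k+1}.$$
*Then Assumption 2.1 holds with $C_0=A+A^2$.*

*(iii) Put $\bar\eta=\min\{\eta,1-\eta\}$. If Assumption 2.1 holds and $q<\theta_0$, then for $0<\epsilon<1$,*
$$P_X\{\bar\eta<\epsilon\}\le C\epsilon^{(\theta_0-q)/(q+1)}.$$

**Proof.** For (i), note that $\|f_\lambda\|_K\le\sqrt{C_0}\,\lambda^{(r-1)/2}$, and choose $\lambda$ so that this bound equals $R$. For (ii), use $g_k$ with $\epsilon_{k+1}\le\lambda^r\le\epsilon_k$, and note that $2r/\theta_0=1-r$.

For (iii) we may assume that $\epsilon$ is small. Put $v=\epsilon^{-1/(q+1)}$. Recall that $V(t)$ is of exact order $t^{-q}$ for $t\ge1$. Where $\bar\eta(x)<\epsilon$,
$$\inf\phi_x\le V(v)+\epsilon(1+v)\le C'v^{-q}.$$
Take $g$ from (i) with $R=cv$. If $c$ is small enough, then $\phi_x(g(x))\ge V(\kappa R)\ge2C'v^{-q}$ for all $x$. Thus $e_x(g(x))\ge C'v^{-q}$ on $\{\bar\eta<\epsilon\}$. By Markov's inequality, this set has measure at most $Cv^{q-\theta_0}$. □

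### 3.2. Bounds on drift error

The following estimate splits $f_P$ into a smooth part and a small part, as in real interpolation [11].

**Proposition 3.1.** *Inequality (2.2) holds.*

**Proof.** Write $h=h_t$, $B=B_t\ge1$ and $\mu=P_X^{(t)}-P_X$. The claim is trivial for $h>1$, so assume $0<h\le1$. Put $F_\pm=(F(\cdot,1)\pm F(\cdot,-1))/2$. Then
$$\int F\,d(P^{(t)}-P)=\int\big(F_++\psi(f_\lambda)F_-\big)\,d\mu+\int\big(f_P-\psi(f_\lambda)\big)F_-\,d\mu .$$
For $\lambda\le1$ we have $\|\psi(f_\lambda)\|_{C^s}\le C\lambda^{(r-1)/2}$. The first integral is therefore at most $Ch\lambda^{(r-1)/2}\|F\|_s$ in absolute value. By (3.1) and the Cauchy–Schwarz inequality, the second is at most
$$(1+\sqrt B)\sqrt{8L\,\mathcal D(\lambda)}\,\|F\|_s .$$
The choice $\lambda=h^2/B$ gives (2.2). □

### 3.3. Bounds on sample error

In this subsection and the next, $K$ is the Gaussian kernel. The functions $x^ke^{-x^2/2}/\sqrt{k!}$ form an orthonormal basis of $\mathcal H_K$ [13]. The reproducing property for derivatives gives
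$$\sup_{[0,1]}|g^{(k)}|\le\sqrt{(2k-1)!!}\,\|g\|_K\le2^{k/2}\sqrt{k!}\,\|g\|_K .\tag{3.2}$$

We need a law of large numbers over balls of exponentially large radius. Put $\chi(v)=\min\{1,(|v|-1)_+\}$.

**Lemma 3.3.** *Fix $A>0$. Let $\mathcal F_n$ consist of the functions*
$$(\psi(g(x))-y)^2,\qquad\chi(g(x)),\qquad|\psi(g(x))-\psi(\tilde g(x))|$$
*with $\|g\|_K,\|\tilde g\|_K\le\omega^{-An}$. If $\beta(k)\to0$, then, uniformly over sets $I$ of $n$ consecutive times,*
$$\mathbb E\sup_{F\in\mathcal F_n}\Big|\frac1n\sum_{t\in I}\big(F(z_t)-\mathbb EF(z_t)\big)\Big|\to0\qquad(n\to\infty).$$

**Proof.** By (3.2) and Taylor's formula, every such $g$ is within $1/n$ of a polynomial of degree $D\le Cn/\log n$. Replacing $g$ and $\tilde g$ by these polynomials changes $F$ by $O(1/n)$.

A fixed bounded monotone function, composed with the polynomials of degree at most $D$, gives a VC-subgraph class of index $O(D)$. The logarithm of its $L^2$ covering number at radius $\epsilon$ is at most $CD\log(C/\epsilon)$, for every probability measure [15, Lemmas 2.6.15, 2.6.18 and Theorem 2.6.7]. The function $\psi$ is monotone, and $\chi$ is a sum of two monotone functions. Hence the modified class $\mathcal F_n$ satisfies the same entropy bound. By symmetrization and Dudley's inequality, the supremum of a centered sum over $N$ independent observations has expectation at most $C\sqrt{DN}$. Identical distributions are not needed for this.

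Split $I$ into $k$ arithmetic progressions of step $k$. Berbee's lemma [2], applied successively, replaces the observations in one progression by independent ones with the same marginal laws. Each observation is changed with probability at most $\beta(k)$. The expectation in the lemma is therefore at most
$$C\big(\sqrt{kD/n}+\beta(k)+1/n\big).$$
Take $k=\lceil\sqrt{\log n}\,\rceil$. □

### 3.4. Extrapolation by doubling

A smooth function of large norm may differ greatly at two nearby points. It cannot do so if it is also controlled at several more distant points.

**Lemma 3.4.** *Let $x,x_1,\dots,x_k\in[0,1]$ and $\rho_i=|x_i-x|$, with $\rho_i>0$ for $i<k$. Let $g\in\mathcal H_K$ and $0<\epsilon\le1/(k2^{k+1})$. Suppose that*
$$\rho_{i+1}\max\{1,|g(x_i)|\}\le\epsilon\rho_i\quad(i<k),\qquad\|g\|_K\,\rho_1\cdots\rho_k\le\epsilon .$$
*Then $|\psi(g(x))-\psi(g(x_k))|\le C_k\epsilon$, where $C_k$ depends only on $k,p,q$.*

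**Proof.** Consider the Lagrange weights $l_i=\prod_{j\ne i}(x-x_j)/(x_i-x_j)$. A factor with $j<i$ has modulus at most $2$. A factor with $j>i$ has modulus at most $2\rho_j/\rho_i\le1$. Hence $|l_i|\le2^k\rho_{i+1}/\rho_i$ for $i<k$. Since the weights add up to one, $|l_k-1|\le k2^k\epsilon\le1/2$.

The Lagrange remainder formula and (3.2) give
$$|g(x)-l_kg(x_k)|\le\sum_{i<k}|l_ig(x_i)|+2^{k/2}\|g\|_K\,\rho_1\cdots\rho_k\le(k+1)2^k\epsilon .$$
Now use that $\psi$ is Lipschitz. Also use $|\psi(l_kv)-\psi(v)|\le C|l_k-1|$, which holds because $|v\psi'(v)|$ is bounded. □

The next lemma finds suitable nodes in any sequence that approaches $x$ exponentially fast. The numbers $\ell_j$ will be normalized logarithms of inverse distances.

**Lemma 3.5.** *Let $\Theta\ge1$ and $\Gamma\ge0$ satisfy one of the following conditions:*

*(a) $\Gamma=0$ and $\Theta<4$;*

*(b) $(\Theta-1)(\Theta+\Gamma)<1$.*

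*Then there is an integer $J$ with the following property. For all $\ell_j\in[j-1,\infty]$, $1\le j\le J$, there are indices $j_1<\dots<j_k\le J$ such that $\ell_{j_i}<\infty$ for $i<k$ and*
$$\ell_{j_{i+1}}\ge\ell_{j_i}+\Gamma(j_i+1)+1\quad(i<k),\tag{3.3}$$
$$\ell_{j_1}+\dots+\ell_{j_k}\ge\Theta(j_k+2)+1.\tag{3.4}$$

**Proof.** It suffices to treat infinite sequences with $\ell_j\ge j-1$, and to bound $j_k$ in terms of $\Theta$ and $\Gamma$. Start from a large integer $j_1=N$. As long as (3.4) fails for $j_1,\dots,j_i$, put
$$j_{i+1}=\lceil\ell_{j_i}+\Gamma(j_i+1)\rceil+2 .$$
The indices increase and satisfy (3.3). Failure of (3.4) also gives $j_{i+1}\le(\Theta+\Gamma)j_i+C$, where $C$ depends only on $\Theta$ and $\Gamma$. So we only need to bound the number of steps.

In case (b), failure at both $k=1$ and $k=2$ gives
$$N<(\Theta-1)j_2+2\Theta+3\le(\Theta-1)(\Theta+\Gamma)N+C .$$
This is impossible for large $N$.

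In case (a), fix $\Theta<\Theta'<4$, and note that $\ell_{j_i}\ge j_{i+1}-3$. For large $N$, failure at step $k$ implies
$$A_k:=j_2+\dots+j_{k+1}\le\Theta'j_k .$$
For $k\ge2$ put $\sigma_k=A_k/A_{k-1}>1$. Then $\sigma_2\le\Theta'$. For $k\ge3$ we have $j_k=A_{k-1}-A_{k-2}$, and hence
$$\sigma_k\le\Theta'\Big(1-\frac1{\sigma_{k-1}}\Big)\le\frac{\Theta'}4\,\sigma_{k-1}.$$
Thus $1<4(\Theta'/4)^{k-1}$, which bounds $k$. □

### 3.5. Sampling near an atom

The remaining lower bounds share one construction. Take points $1\ge a_1>a_2>\dots>0$ and weights $b_k>0$ with $\sum_{k\ge1}b_k\le1/2$. Put $a_0=0$ and $b_0=1-\sum_{k\ge1}b_k$. Given a schedule $k(t)\in\{0,1,2,\dots\}$, sample independently with
$$P_X=\sum_{k\ge0}b_k\delta_{a_k},\qquad P_X^{(t)}=P_X+b_0\big(\delta_{a_{k(t)}}-\delta_0\big).$$
Then
$$\|P_X^{(t)}-P_X\|_*\le a_{k(t)}^s,\qquad P_X^{(t)}\le\frac2{b_{k(t)}}P_X .\tag{3.5}$$
We set $f_P=0$ outside the points $a_k$.

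If $k(t)\ge1$ for all $t\le m$, then the law of the first $m$ observations does not depend on $f_P(0)$. Consider two models that differ only in the sign of $f_P(0)$. The two excess errors of any classifier add up to at least $|f_P(0)|/2$. In particular, if $k(t)\ge1$ for all $t$ and $f_P(0)\ne0$, then no learner is consistent for both models.

For the Gaussian kernel we use the functions
$$\Pi_k(x)=e^{-x^2/2}\prod_{j=1}^k\Big(1-\frac x{a_j}\Big),\qquad k\ge0 .$$
They equal $1$ at $0$, vanish at $a_1,\dots,a_k$, and take values in $[0,1]$ at the other $a_j$. Expansion in the orthonormal basis gives
$$\|\Pi_k\|_K\le\frac{2^k\sqrt{k!}}{a_1\cdots a_k}.\tag{3.6}$$

## 4. Proofs of main results

We begin with the learner that works beyond $\theta_0$. It fits functions of increasing norm to increasingly long initial parts of the sample, and forces them to agree on the last inputs.

**Proposition 4.1.** *Let $K$ be the Gaussian kernel and let $\theta=\Theta\theta_0$ with $\Theta\ge1$.*

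*(a) If $\Theta<4$, then $\mathcal M_b(r,\theta)$ is learnable.*

*(b) Let $q<\theta_0$ and $\Gamma=(q+1)\theta/(\theta_0-q)$. If $(\Theta-1)(\Theta+\Gamma)<1$, then $\mathcal M(r,\theta)$ is learnable.*

**Proof.** In case (a) put $\Gamma=0$. Take $J$ from Lemma 3.5, and fix an integer $J_*\ge\Theta(J+2)+1$.

*Step 1. The learner.* Put $n=\lfloor m/(J_*+1)\rfloor$. Let $\hat{\mathbb E}_i$ denote the sample average over the times $in<t\le(i+1)n$. Let $Q_i$ be the average of $P_X^{(t)}$ over these times. Then
$$\|Q_i-P_X\|_*\le C_0\omega^{in},\qquad Q_i\le C_0\omega^{-\theta(i+1)n}P_X .\tag{4.1}$$
Define
$$R_j=\omega^{-\Theta(j+2)n},\qquad M_i=n\,\omega^{-\Gamma(i+1)n}.$$
Among tuples $\mathbf g=(g_1,\dots,g_J)$ with $\|g_j\|_K\le R_j$, choose measurably a minimizer $\hat{\mathbf g}$, up to an error $1/n$, of
$$\sum_{1\le i\le j\le J}\hat{\mathbb E}_i\Big[(\psi(g_j(x))-y)^2+\chi\big(g_j(x)/M_i\big)\Big]+\sum_{j\le J}\hat{\mathbb E}_{J_*}\big|\psi(g_j(x))-\psi(g_1(x))\big| .$$
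The learner returns $\operatorname{sgn}(\hat g_1)$.

Up to a term independent of $\mathbf g$, the expectation of this criterion is
$$\Phi(\mathbf g)=\sum_{i\le j}\int\Big[(\psi(g_j)-f_P)^2+\chi(g_j/M_i)\Big]dQ_i+\sum_j\int|\psi(g_j)-\psi(g_1)|\,dQ_{J_*}.$$
For all admissible tuples, the function $|\psi(g_j)-\psi(g_1)|$ has $C^1$ norm at most $CR_J$. By (4.1) and the choice of $J_*$,
$$\Big|\int|\psi(g_j)-\psi(g_1)|\,d(Q_{J_*}-P_X)\Big|\le C\omega^n .\tag{4.2}$$

*Step 2. The criterion can be made small.* Let $g_j^\circ$ be given by Lemma 3.2(i) with $R=R_j$. For $i\le j$, (4.1) gives
$$\int e_x(g_j^\circ(x))\,dP_X\le C\omega^{\theta(j+2)n},\qquad\int e_x(g_j^\circ(x))\,dQ_i\le C\omega^{\theta n}.\tag{4.3}$$
By (3.1) and (4.2), the terms of $\Phi(\mathbf g^\circ)$ that involve $\psi$ tend to zero.

For the other terms, put $\epsilon_i=\sqrt n/M_i$. In case (a), $Q_i\{\bar\eta<\epsilon_i\}=0$ for large $n$. In case (b), Lemma 3.2(iii), (4.1) and the definition of $\Gamma$ give
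$$Q_i\{\bar\eta<\epsilon_i\}\le Cn^{-(\theta_0-q)/(2q+2)}\to0 .$$
Also $\bar\eta(x)|v|\le\phi_x(v)\le1+e_x(v)$. So where $\bar\eta\ge\epsilon_i$ and $|g_j^\circ|>M_i$, we have $e_x(g_j^\circ(x))\ge\sqrt n-1$. By (4.3), $Q_i\{|g_j^\circ|>M_i\}\to0$.

Thus $\Phi(\mathbf g^\circ)\to0$. Lemma 3.3 now yields $\mathbb E\,\Phi(\hat{\mathbf g})\to0$.

*Step 3. Passing to $P_X$.* Let $U$ be uniform on $[0,1]$ and independent of the sample. Apply to $U$ the quantile functions of $P_X,Q_1,\dots,Q_J$. This gives points $\xi,\xi_1,\dots,\xi_J$ with these laws. The quantile coupling attains the Wasserstein distance, so
$$\mathbb E|\xi-\xi_j|\le2\|Q_j-P_X\|_*\le C\omega^{jn}.$$
Define $\ell_j$ by $|\xi-\xi_j|=\omega^{\ell_jn}$. By Markov's inequality and Step 2, with probability tending to one,
$$\ell_j\ge j-1,\qquad|g_j^\circ(\xi_i)|\le2M_i,\qquad|\hat g_j(\xi_i)|\le2M_i\qquad(1\le i\le j\le J).\tag{4.4}$$
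By Step 2, (4.2) and (4.3), the following quantities tend to zero in probability for every $j\le J$:
$$\begin{gathered}\psi(\hat g_1(\xi))-\psi(\hat g_j(\xi)),\qquad\psi(\hat g_j(\xi_j))-f_P(\xi_j),\\ f_P(\xi_j)-\psi(g_j^\circ(\xi_j)),\qquad\psi(g_j^\circ(\xi))-f_P(\xi).\end{gathered}\tag{4.5}$$

On the event (4.4), choose $j_1<\dots<j_k$ by Lemma 3.5 and put $j=j_k$. By (3.3) and (3.4), Lemma 3.4 applies for large $n$ at the point $\xi$, with nodes $\xi_{j_1},\dots,\xi_{j_k}$ and $\epsilon=2n\omega^n$. It applies to both $\hat g_j$ and $g_j^\circ$. Therefore
$$|\psi(\hat g_j(\xi))-\psi(\hat g_j(\xi_j))|+|\psi(g_j^\circ(\xi_j))-\psi(g_j^\circ(\xi))|\le Cn\omega^n .$$
The index $j$ is random, but it lies in a fixed finite set. Combining this bound with (4.5), we find that $\psi(\hat g_1(\xi))-f_P(\xi)\to0$ in probability. This quantity is bounded, so
$$\mathbb E\int|\psi(\hat g_1)-f_P|\,dP_X\to0 .$$
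Lemma 3.1 completes the proof. □

**Proof of Theorem 2.1.** Choose $v>0$ so that $f=vK_0$ satisfies $\psi(f)\ge1/2$ on $[0,1]$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Put
$$n_t=\lceil\omega^{-t}\rceil,\qquad G_t=\{(U_t+i)/n_t:0\le i<n_t\}.$$
Let $P_X^{(t)}$ be the average of Lebesgue measure and the uniform distribution on $G_t$. For a sign $\sigma$, set $f_P=-\sigma\psi(f)$ on $\bigcup_tG_t$, and $f_P=\sigma\psi(f)$ elsewhere.

For fixed $\sigma$ and $(U_t)$, sample independently. We have $\|P_X^{(t)}-P_X\|_*\le\omega^t$. Since $\sigma f$ minimizes the risk, $\mathcal D(\lambda)\le v^2\lambda$. So the model has the required properties.

After averaging over $(U_t)$, the inputs are independent and uniform, and the labels are independent fair signs. This holds for both values of $\sigma$. The excess error of a classifier does not depend on $(U_t)$, and its values for the two signs add up to $\int\psi(f)\,dx\ge1/2$. Hence the average of $\mathbb E\,\mathrm{Err}_m$ over $\sigma$ and $(U_t)$ is at least $1/4$ for every $m$. The reverse Fatou lemma gives one choice with $\limsup_m\mathbb E\,\mathrm{Err}_m\ge1/4$. □

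**Proof of Theorem 2.2.** Inequality (2.2) is Proposition 3.1. For (2.3) we use the standard stability argument; compare [14].

Put $\zeta(x,y)=y\,w(yf_\lambda(x))K_x$, so that $2\lambda f_\lambda=\int\zeta\,dP$. Strong convexity of the objective in (1.1) gives
$$\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le\frac1{2\lambda}\Big\|\frac1m\sum_{t=1}^m\zeta(z_t)-\int\zeta\,dP\Big\|_K .$$
Since $\|\zeta\|_K\le\kappa$, the expected inner product of the centered terms at times $t<t'$ is at most $C\beta(t'-t)$. The centered average therefore has mean square at most $Cm^{-\min\{\vartheta,1\}}\log m$.

For the bias, apply (2.2) to $F=\langle\zeta,g\rangle_K$ with $\|g\|_K\le1$. Here $\|F\|_s\le C\lambda^{-1/2}$. The factors $h_t^rB_t^{(1-r)/2}$ are summable because $\theta<\theta_0$. So the bias has norm at most $C\lambda^{-1/2}/m\le Cm^{-1/2}$.

The functional $\mathcal E(f)+\lambda\|f\|_K^2$ has a gradient that is Lipschitz with constant $L\kappa^2+2$ and vanishes at $f_\lambda$. Hence
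$$\mathcal E(f_{\mathbf z,\lambda})-\mathcal E^*\le\mathcal D(\lambda)+C\|f_{\mathbf z,\lambda}-f_\lambda\|_K^2,$$
and (2.3) follows. By Lemma 3.1, a suitable power $\lambda=m^{-\alpha}$ gives a polynomial rate for the misclassification error. The choice $\lambda=1/\log m$ gives consistency for all $\vartheta$ at once. □

**Proof of Theorem 2.3.** Here $\|f\|_K^2=f(0)^2+\int_0^1f'(x)^2\,dx$. In Section 3.5 take, for $k\ge1$,
$$a_k=(u^{1/r}2^{-k})^2,\qquad b_k=c\,2^{-k\theta_0},\qquad f_P(a_k)=0,\qquad f_P(0)=\pm\psi(c_p+u).$$
For $t\le m$, let $k(t)$ be the least $k\ge1$ with $u^{1/r}2^{-k}\le h_t$. For $t>m$, put $k(t)=0$. If $k(t)>1$, then
$$2^{k(t)-1}<u^{1/r}/h_t\le B_t^{1/\theta_0}.$$
Thus (3.5) gives the two bounds on the marginals. Claims (ii) and (iii) follow from Section 3.5.

It remains to bound $\mathcal D(\lambda)$. Put $g_0=\pm(c_p+u)$ and $\epsilon_0=1$. For $k\ge1$, put
$$g_k(x)=\pm\big(c_p+u(1-x/a_k)_+\big),\qquad\epsilon_k=u^22^{-k\theta_0}.$$
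Then $\|g_k\|_K\le C\epsilon_k^{-1/\theta_0}$, because $u/\sqrt{a_k}=u^{1-1/r}2^k=\epsilon_k^{-1/\theta_0}$. The function $g_k$ minimizes the conditional risk at $0,a_1,\dots,a_k$. At the other $a_j$ it is within $u$ of the minimizer $\pm c_p$, so its conditional excess risk is at most $Lu^2/2$. Hence $\mathcal E(g_k)-\mathcal E^*\le C\epsilon_{k+1}$, and Lemma 3.2(ii) applies.

For the last statement, take $h_t=\omega^t$, $B_t=\omega^{-\theta_0t}$ and $m=\infty$. Then $u=1$, so neither class is learnable for $\theta\ge\theta_0$. The converse is Theorem 2.2. □

**Proof of Theorem 2.4.** (i) The classes increase with $\theta$, so learnability for $\theta<4\theta_0$ follows from Proposition 4.1(a).

Now let $\theta=4\theta_0$, and choose $v$ with $\psi(v)=1/2$. Put $t_k=2^k-k$, and let $k(t)=k$ for $t_k\le t<t_{k+1}$. Take, for $k\ge1$,
$$a_k=\omega^{t_{k+1}},\qquad\epsilon_k=\omega^{\theta t_k},\qquad b_k=c\,\epsilon_k,\qquad f_P(a_k)=0,\qquad f_P(0)=\pm\tfrac12 .$$
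Assumptions 2.2 and 2.3 follow from (3.5).

The function $g_k=\pm v\Pi_k$ minimizes the conditional risk at $0,a_1,\dots,a_k$, and it is bounded by $v$ at the other $a_j$. So $\mathcal E(g_k)-\mathcal E^*\le C\epsilon_{k+1}$. Moreover,
$$t_2+\dots+t_{k+1}=4t_k+4k-4-\frac{k(k+3)}2 .$$
The quadratic term absorbs the factor $2^k\sqrt{k!}$ in (3.6). Therefore
$$\|g_k\|_K\le C\omega^{-4t_k}=C\epsilon_k^{-1/\theta_0}.$$
By Lemma 3.2(ii), both models belong to $\mathcal M_b(r,4\theta_0)$. Since $k(t)\ge1$ for all $t$, no learner is consistent for both.

(ii) Fix $1<\Lambda<\min\{2,\theta/\theta_0\}$. Put $T_k=2^{k^2}$ and $m_k=\lfloor\Lambda T_k\rfloor$. Let $k(t)=k$ for $T_k<t\le m_k$, and let $k(t)=0$ at all other times. Choose $v$ and $v_0$ with $\psi(v)=1/2$ and $\psi(v_0)=u:=(\Lambda-1)/4$. Take, for $k\ge1$,
$$a_k=\omega^{m_k},\qquad\epsilon_k=\omega^{\theta T_k},\qquad b_k=c\,\epsilon_k,\qquad f_P(a_k)=-\psi(v\Pi_0(a_k)),\qquad f_P(0)=u .$$

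The function $g_k=-v\Pi_0+(v+v_0)\Pi_k$ minimizes the conditional risk at $0,a_1,\dots,a_k$. At the other $a_j$ it is bounded uniformly in $k$. Since $m_1+\dots+m_k=(\Lambda+o(1))T_k$ and $\Lambda<\theta/\theta_0$, (3.6) gives $\|g_k\|_K\le C\epsilon_k^{-1/\theta_0}$. By (3.5) and Lemma 3.2(ii), the model belongs to $\mathcal M_b(r,\theta)$.

Let $m=m_k$, $\lambda\ge\omega^m$ and $f=f_{\mathbf z,\lambda}$. Since $\|f\|_K\le\lambda^{-1/2}$, we have $|f(a_k)-f(0)|\le\omega^{m/2}$. The first order condition for (1.1), evaluated at $0$, is
$$2\lambda f(0)=\frac1m\sum_{t=1}^my_t\,w(y_tf(x_t))K(0,x_t).$$
Suppose that $f(0)\ge0$. Every summand is at most $1$. A summand with $x_t\in\{0,a_k\}$ and $y_t=-1$ is at most $-w(\omega^{m/2})K(0,a_k)=-1+o(1)$. Therefore
$$0\le\frac1m\sum_{t=1}^m\Big(y_t\mathbf 1_{\{x_t\in\{0,a_k\}\}}+\mathbf 1_{\{x_t\notin\{0,a_k\}\}}\Big)+o(1),\tag{4.6}$$
where neither term depends on $\lambda$.

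By independence, the average in (4.6) converges in probability to
$$b_0\Big(\frac u\Lambda-\frac12\Big(1-\frac1\Lambda\Big)\Big)+1-b_0=-\frac{b_0(\Lambda-1)}{4\Lambda}+1-b_0 .$$
This is negative if the constant $c$ in the weights is small. Hence, with probability tending to one, $f_{\mathbf z,\lambda}(0)<0$ for all $\lambda\ge\omega^m$. The excess error is then at least $u/2$. □

**Proof of Theorem 2.5.** Part (ii) is Proposition 4.1(b), because
$$\Theta+\Gamma=\Theta\,\frac{(q+2)\theta_0-q}{\theta_0-q}.$$
The positive half of (i) is Theorem 2.2.

Now let $q\ge\theta_0$ and $\theta>\theta_0$, and choose $v$ with $\psi(v)=1/2$. Take $k(t)=t$ and, for $k\ge1$,
$$a_k=\omega^k,\qquad b_k=c\,\omega^{\theta k},\qquad f_P(a_k)=1,\qquad f_P(0)=\pm\tfrac12 .$$
Assumptions 2.2 and 2.3 follow from (3.5).

For $R\ge1$ put $g(x)=(\pm v+Rx)e^{-x^2/2}$, so that $\|g\|_K\le CR$. This function minimizes the conditional risk at $0$. We have $g\ge-v$ everywhere, and $g(a_k)\ge Ra_k/4$ when $Ra_k\ge2v$. Therefore
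$$e_{a_k}(g(a_k))=V(g(a_k))\le C\min\{1,(Ra_k)^{-q}\}\le C(Ra_k)^{-\theta_0},$$
where the last step uses $q\ge\theta_0$. It follows that
$$\mathcal E(g)-\mathcal E^*\le CR^{-\theta_0}\sum_{k\ge1}\omega^{(\theta-\theta_0)k}\le CR^{-\theta_0}.$$
The choice $R=\lambda^{(r-1)/2}$ gives Assumption 2.1. Both models belong to $\mathcal M(r,\theta)$, and their samples have the same law. By Section 3.5, the class is not learnable. □
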